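\documentclass[10pt]{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\SEQ}{\mbox{\sc Sequence}}
\newcommand{\GEN}{\mbox{\sc Gen-Sequence}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\nw}{\mathrm{new}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\fl}{\mathrm{fill}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pty}{\mathrm{par}}
\begin{document}

\title{Flow Encodings of the SEQUENCE and Related Constraints:
One More Window Can Force Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine limits of network flows as a model for the \SEQ\ family of
constraints. A flow encoding is any capacitated network whose flows map
affinely onto the convex hull of the solutions. It is integral if its data are
integers and its integer flows map to solutions. \SEQ\ has an integral encoding
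of linear size. We show that one additional window can force every encoding to
have $2^{\Omega(\sqrt n)}$ arcs, as can fixing the total number of ones or
making the constraint cyclic. The worst case for generalized \SEQ\ constraints
depends on the surface on which their graph of windows is drawn. On the sphere
there are integral encodings of linear size. On the projective plane there are
encodings of linear size, but integral ones can need $2^{\Omega(\sqrt n)}$ arcs.
On every other closed surface, all encodings can need $2^{\Omega(\sqrt n)}$
arcs. The bounds use no complexity assumption.
\end{abstract}

\section{Introduction}

A standard way to design a propagator is to find a network whose flows are the
solutions of the constraint. R\'egin's algorithms for {\sc AllDifferent} and
{\sc Gcc} are of this kind \cite{Regin94,Regin96}. Maher, Narodytska, Quimper
and Walsh \cite{MNQW} derived such a network for \SEQ\ from a linear program,
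and conjectured that the approach would serve for other constraints. They also
found a generalized \SEQ\ constraint whose matrix is not equivalent to a network
matrix. This rules out one construction, but leaves open whether a larger
network, with auxiliary nodes and arcs, would do.

In this paper, we prove lower bounds that hold for all such networks. They show
that \SEQ\ lies on the boundary of what flows can express compactly. For
example, let the window length be $k=2l+1\approx\sqrt n$, let each window
contain $l$ or $l+1$ ones, and let $i\approx n/2$.
\begin{itemize}
\item This constraint has an integral flow encoding with $O(n)$ arcs
\cite{MNQW}.
\item If we add $X_i+X_{i+1}\le1$, the smallest integral encoding has
$2^{\Theta(\sqrt n)}$ arcs, although a fractional one has $O(n)$ arcs.
\item If we add $X_i+X_{i+1}+X_{i+2}\le1$, the smallest encoding of either kind
has $2^{\Theta(\sqrt n)}$ arcs.
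\end{itemize}
All three constraints are given by totally unimodular systems with $O(n)$ rows.

More generally, consider a \SEQ\ constraint with $u=l+1$ and
$\min(l,k-u,n/k)$ large, and extra windows that have an end in the middle third
of the sequence. We sort every single extra window into one of these three
cases, according to its worst choice of bounds (Theorem~\ref{t:one}). For any
set of extra windows, we show that if the network matrix test used in
\cite{MNQW} fails, then some choice of bounds forces integral encodings to be
exponential in $\min(l,k-u,n/k)$ (Theorem~\ref{t:many}). We then classify
generalized \SEQ\ constraints by surface (Theorem~\ref{t:surface}), and treat
the cardinality and cyclic variants (Theorem~\ref{t:cyclic}).

\section{Background}

We identify a constraint on 0/1 variables with its set of solutions
$\Sol\subseteq\{0,1\}^n$. Two solutions are \emph{adjacent} if the segment
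between them is a face of $\conv(\Sol)$. A \emph{bit} is an affine function
whose values on $\Sol$ lie in $\{0,1\}$.

A \emph{network} is a directed graph with a real supply at each node, and a
finite lower bound and a possibly infinite upper bound on each arc. A
\emph{flow} meets the supplies and respects the bounds. We reserve the words
node and arc for networks, and use vertex and edge for other graphs.

A \emph{flow encoding} of $\Sol$ is a network together with an affine map $\pi$
that sends the set of flows onto $\conv(\Sol)$. Its \emph{size} is the number of
arcs. This is a capacitated flow-based extension in the sense of \cite{FP}. The
encoding is \emph{integral} if the supplies and finite bounds are integers and
$\pi$ sends every integer flow to a solution. Every solution is then the image
of an integer flow, since it is a vertex of $\conv(\Sol)$ and the flow
polyhedron is integral. The networks of \cite{Regin94,Regin96} and the \SEQ\
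network of \cite{MNQW} are integral encodings. So is any unfolded automaton
carrying one unit of flow.

We use the following normal form. It adapts Lemmas 2 and 4 of \cite{FP} to
capacitated networks.

\begin{lemma}\label{l:normal}
An encoding of size $s$ can be replaced by one with $O(s)$ nodes and arcs, and
all bounds equal to $[0,\infty)$, such that:
\begin{enumerate}
\item[(a)] if $w\cdot f$ is the same for all flows $f$, there is a function $y$
on the nodes, called a \emph{potential} of $w$, with $w(\alpha)=y(v')-y(v)$ for
every arc $\alpha=(v,v')$;
\item[(b)] every bit $\beta$ has a weight vector $w\ge0$ with
$w\cdot f=\beta(\pi(f))$ for all flows $f$.
\end{enumerate}
If the first encoding is integral, so is the second, and the weights in (b) are
integers.
\end{lemma}

\begin{proof}
Shift the lower bounds to zero. Replace an arc $(v,v')$ of finite capacity
$\kappa$ by a new node of demand $\kappa$ with uncapacitated arcs from $v$ and
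$v'$, and add $\kappa$ to the supply of $v'$. Add a separate arc that always
carries one unit. Delete the arcs that no flow uses, and isolated nodes. Some
flow $f^+$ is now positive on every arc. The affine hull of the flows is
therefore given by the conservation equations, which proves (a).

For (b), if $\beta$ is always 1 we use the separate arc. Otherwise take a flow
$f^\circ$ with $\beta(\pi(f^\circ))=0$, integer if the encoding is integral.
Use the linear part of $\beta\circ\pi$ as arc costs. The residual graph of
$f^\circ$ has no negative cycle. Its components are strongly connected, because
$f^+-f^\circ$ decomposes into residual cycles that cover every arc unused by
$f^\circ$. Let $D$ be the distance from a root in each component, and put
$w(v,v')=\mathrm{cost}(v,v')+D(v)-D(v')$. Then $w\ge0$ and $w\cdot f^\circ=0$,
so $w\cdot f=w\cdot(f-f^\circ)=\beta(\pi(f))$.

In the integral case, one unit sent round a simple residual cycle gives an
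integer flow. Hence every closed residual walk has integer cost. Each $w(v,v')$
is the difference of the costs of two such walks. \qed
\end{proof}

\section{The \SEQ\ Constraint}

A \emph{window} is a block $X_{a+1},\ldots,X_b$ of consecutive 0/1 variables.
Its \emph{ends} are $a$ and $b$. The constraint $\SEQ(l,u,k,[X_1,\ldots,X_n])$
requires the sum of each window of length $k$ to lie between $l$ and $u$
\cite{BC94}. A \GEN\ constraint has any $m$ windows, each with its own integer
bounds \cite{Hoeve06}.

The \emph{window graph} has vertices $0,\ldots,n$, an edge from $i-1$ to $i$
for each variable, and an edge from $a$ to $b$ for each window. With
$S_i=X_1+\cdots+X_i$, each edge bounds the difference of $S$ at its two ends.
This system is totally unimodular, so it describes $\conv(\Sol)$. The window
graph $H$ of \SEQ\ is planar: wind the path $0,\ldots,n$ round a cylinder with
$k$ vertices in each turn. Apart from two end faces, the faces of $H$ are the
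\emph{squares} $\{i,i+1,i+k+1,i+k\}$.

Polynomial time propagators for these constraints were given by van Hoeve
{\it et al.}~\cite{Hoeve06}, Brand {\it et al.}~\cite{Brand07} and Maher
{\it et al.}~\cite{MNQW}. The last paper uses a direct flow encoding of \GEN\
whenever the procedure of Bixby and Cunningham \cite{Bixby80} finds an
equivalent network matrix. By Whitney's duality theorem \cite{Whitney}, this
happens exactly when the window graph is planar. The negative example in
\cite{MNQW} has window graph $K_{3,3}$. Dalmau \cite{Dalmau} extended the
construction to conjunctions of {\sc Among} constraints with a network
hypergraph.

Lower bounds are known for other models. Bessiere {\it et al.}~\cite{BKNW}
bounded the size of CNF decompositions of propagators. Fiorini and Pashkovich
\cite{FP} proved exponential bounds for uncapacitated networks with one source
and one sink, and asked for bounds on capacitated networks. Their work is the
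closest to ours. For matchings and Hamiltonian cycles, such bounds follow from
those on arbitrary extended formulations \cite{FMPTW,Rothvoss}. That route is
closed for \GEN, whose polytope has only $O(n+m)$ facets.

\section{Flow Encodings of Linear Size}

Suppose the window graph is planar. Numbers on its edges are the differences of
a function $S$ exactly when their signed sum round every face is zero. This says
that they form a circulation in the dual graph. The dual graph, with the bounds
of the constraint on its arcs, is thus an integral encoding.

Suppose next that the window graph is drawn in the projective plane. Its lift to
the sphere is a planar double cover (see \cite{Negami}). Give both lifts of an
edge the bounds of that edge, encode each component of the lift as above, and
read $X_i$ as the average of the flows on its two lifts. If $\tilde S$ satisfies
the lifted bounds, its average over the two copies of each vertex satisfies the
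original ones. Conversely, every feasible $S$ lifts. These classical
constructions give the following.

\begin{proposition}\label{p:upper}
A \GEN\ constraint with $m$ windows has an integral encoding of size $n+m$ if its
window graph is planar. It has an encoding of size $2(n+m)$ if its window graph
embeds in the projective plane.
\end{proposition}

\section{A Lower Bound for Flow Encodings}\label{s:lower}

To pass from one solution to an adjacent one, an encoding sends flow round
cycles. We look at solutions that differ along a long ring of edges of $H$. A
small network has to change such a ring a few edges at a time, which leaves a
trace that we call a charge. If several otherwise disjoint rings all change the
same bit, we show that no such trace is possible.

From now on $u=l+1$, and
\[
t=\min(l,\,k-u,\,n/k),\qquad T=\lfloor t/30\rfloor .
\]
We assume that $t$ exceeds a large absolute constant. All constants in
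$\Omega(\cdot)$ are absolute. The set $\Sol$ consists of the solutions of \SEQ\
that satisfy some further constraints. The arguments of this section also apply
when the vertices of $H$ are taken modulo $n$, as they will be for the cyclic
constraint.

\subsection{Cells, Heights and Rings}

Each edge $e$ of $H$ carries a bit $x_e$, which is either a variable or a window
sum minus $l$. The \emph{cells} are the squares of $H$. If a further constraint
fixes the sum of the window on a diagonal of a square, we use the two halves of
that square as cells instead. Orient all cells alike. Let $A_{\phi e}=\pm1$ if
the boundary of the cell $\phi$ follows or opposes the edge $e$, and
$A_{\phi e}=0$ if $e$ does not lie on $\phi$. An edge on two cells has opposite
signs in them, and
\begin{equation}\label{e:cell}
\sum_e A_{\phi e}x_e \quad\mbox{is constant on $\Sol$, for every cell $\phi$.}
\end{equation}

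Fix a vertex $b$ with $n/3\le b\le 2n/3$. The vertices $b+p+qk$ with
$|p|,|q|\le4T$ form a square grid, the \emph{patch}. We use $(p,q)$ as
coordinates, which we are free to rotate or reflect. Distances are in the
maximum norm unless stated otherwise. The \emph{box} is $R=[-2T,-T]^2$. We number
its rows and columns $0,\ldots,T$ from the bottom left, and call those between
$T/3$ and $2T/3$ \emph{middle}. A vertex, row or column of a rectangle is
\emph{inner} if it is not on the boundary.

Choose numbers $\mu_i\in\{0,1,2\}$ with period $k$ and sum $2l+1$ over a period,
such that $\mu_i=1$ throughout the patch. For instance, with $j=\min(l,k-u)$,
put ones on the $2j+1$ residues nearest to $b$, twos on $l-j$ other residues,
and zeros elsewhere. The \emph{height} of a solution is
$h(i)=2S_i-\mu_1-\cdots-\mu_i$, taken up to an additive constant. The solutions
of \SEQ\ correspond to the functions with
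\[
h(i)-h(i-1)\in\{-\mu_i,\,2-\mu_i\},\qquad h(i+k)-h(i)\in\{-1,1\}.
\]
In the patch, $h$ changes by $\pm1$ along every edge. This is the usual height
function of the six-vertex model \cite{Beijeren}. Let $\pty(i)\in\{0,1\}$ be the
parity of $h(i)-h(b)$. It does not depend on the solution, and it is itself the
height of a solution of \SEQ.

A \emph{base} is a solution whose height $h_0$ lies in $\{0,\ldots,7\}$
everywhere and in $\{0,1\}$ on $R$. To \emph{flip} an inner vertex of $R$ is to
change its height from $0$ to $2$ or from $1$ to $-1$. This changes exactly the
four bits at that vertex. For an independent set $I$ of inner vertices, let $x^I$
be the result of flipping $I$. It satisfies \SEQ.

Fix a base and a bit $z$. Let $x,x'\in\Sol$ be adjacent, with $z(x)\ne z(x')$. We
call the set of edges $\{e : x_e\ne x'_e\}$ a \emph{ring at $x$}. For an edge $e$
of $R$, let $N_e$ be the set of squares of $R$ whose corners are all within
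distance $60$ of $e$.

\begin{definition}\label{d:rings}
$\Sol$ \emph{has $d$ rings} if, for some base and bit $z$, every $x^I$ lies in
$\Sol$ and the following holds for every $I$ and every middle column $\xi$. There
is a ring $C_1$ at $x^I$. For each horizontal edge $e\in C_1$ in a middle row of
$R$, there are rings $C_2,\ldots,C_d$ at $x^I$ that contain $e$, and sets of
cells $F_1,\ldots,F_d$ disjoint from each other and from $N_e$. These satisfy:
\begin{enumerate}
\item[(R1)] each edge of $C_j$ lies either on two cells of $N_e\cup F_j$, or on no
cell of $R\cup F_1\cup\cdots\cup F_d$;
\item[(R2)] each edge of $C_j$ in $R$ is within distance $60$ of column $\xi$;
\item[(R3)] changing the bits of $C_1$ changes the sum of the bits in the bottom
row of $R$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:criterion}
If $\Sol$ has two rings, every integral flow encoding has size $2^{\Omega(t)}$.
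If $\Sol$ has three rings, every flow encoding has size $2^{\Omega(t)}$.
\end{theorem}

The proof occupies the next three subsections. Suppose that $d=3$, or that $d=2$
and the encoding is integral. Put the encoding in the form of
Lemma~\ref{l:normal}. Assume, for a contradiction, that it has at most
$\sigma=2^{\varepsilon T}$ nodes and at most $\sigma$ arcs, where
$\varepsilon>0$ is a small absolute constant.

\subsection{Charges}

Let $w_e^1$ and $w_e^0$ be the weight vectors of the bits $x_e$ and $1-x_e$. By
Lemma~\ref{l:normal}(a), $w_e^0+w_e^1$ has a potential $y_e$. By (\ref{e:cell}),
$\sum_eA_{\phi e}w_e^1$ has a potential $\psi_\phi$. None of these depends on a
solution.

Given a solution $x$, put $\old_e=w_e^{x_e}$ and $\nw_e=w_e^{1-x_e}$. Define
$\old_z$ and $\nw_z$ in the same way. The \emph{charge} of a node $v$ on a cell
$\phi$ is
\[
c_\phi(v)=\psi_\phi(v)-\sum_eA_{\phi e}\,x_e\,y_e(v).
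\]
For a set $Z$ of cells we write $c_Z=\sum_{\phi\in Z}c_\phi$. Along an arc
$\alpha=(v,v')$ we have
\begin{align}
y_e(v')-y_e(v)&=\old_e(\alpha)+\nw_e(\alpha),\label{e:y}\\
c_\phi(v')-c_\phi(v)&=\sum_eA_{\phi e}(1-2x_e)\,\nw_e(\alpha).\label{e:c}
\end{align}

Call an inner vertex of $R$ \emph{uneven} for two nodes $v,v'$ if the numbers
$y_e(v')-y_e(v)$ on its four edges are not all equal. Let
$K=\lfloor T/100\rfloor$. As in \cite{FP}, we now use the fact that one node or
arc can serve only a small share of the solutions.

\begin{lemma}\label{l:local}
There is a set $I$ such that, for $x=x^I$ and every rectangle $B\subseteq R$:
\begin{enumerate}
\item[(a)] if two nodes have the same charge on every square of $B$, then fewer
than $K$ inner vertices of $B$ are uneven for them;
\item[(b)] if an arc $\alpha$ has $\nw_e(\alpha)=0$ for every edge $e$ of $B$,
then fewer than $K$ inner vertices of $B$ meet an edge $e$ with
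$w_e^0(\alpha)+w_e^1(\alpha)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $I$ uniformly among the independent sets of inner vertices of $R$. Fix $B$
and nodes $v,v'$ with at least $K$ uneven inner vertices in $B$. Such a vertex $i$
has two edges $e,e'$ on a common square $\phi$ of $B$ with
$y_e(v')-y_e(v)\ne y_{e'}(v')-y_{e'}(v)$. Flipping $i$ changes $A_{\phi e}x_e$ and
$A_{\phi e'}x_{e'}$ by $1$ in opposite directions, so it changes
$c_\phi(v')-c_\phi(v)$.

The event $c_\phi(v)=c_\phi(v')$ depends only on the part of $I$ in the
$3\times3$ block centred at $i$. Condition on the rest of $I$. There are at most
$2^9$ equally likely choices in the block. Both $\emptyset$ and $\{i\}$ are among
them, and the event fails for at least one of the two. At least $K/9$ uneven
vertices have the same coordinates modulo $3$, and hence disjoint blocks. The
hypothesis of (a) therefore holds with probability at most $(1-2^{-9})^{K/9}$.

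The same bound applies in (b). If $w_e^0(\alpha)+w_e^1(\alpha)>0$, then
$\nw_e(\alpha)=0$ holds for at most one value of $x_e$, and flipping an end of $e$
changes $x_e$. A union bound over at most $(\sigma^2+\sigma)(T+1)^4$ choices
completes the proof. \qed
\end{proof}

Fix this solution $x$. We use (a) in the following form.
\begin{itemize}
\item[$(*)$] Let $B$ have at least $K$ inner columns, and let $v,v'$ have the same
charges on $B$. Then there is a number $\theta$ such that, with fewer than $K$
exceptions, each inner row of $B$ has $y_e(v')-y_e(v)=\theta$ on all its edges.
\end{itemize}
Indeed, some inner column has no uneven vertex, so its edges share a value
$\theta$. An inner row with no uneven vertex is also constant, and it crosses this
column.

\subsection{Gates}

Fix a flow $f$ with $\pi(f)=x$, integer if $d=2$. For each of our bits $\beta$ we
have $\nw_\beta\cdot f=0$ and $\old_\beta\cdot f=1$. Hence all new weights vanish
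on an arc $\alpha$ used by $f$. By (\ref{e:c}), its two ends have the same charge,
which we write as $c(\alpha)$. Moreover
\[
\rho_\beta(\alpha)=f(\alpha)\,\old_\beta(\alpha)
\]
is a probability distribution. We call the arcs in its support the \emph{gates} of
$\beta$. If $d=2$, both factors are integers, so each bit has exactly one gate.

Let $C$ be a ring at $x$ that leads to $x'$, and take a flow $f'$ with
$\pi(f')=x'$. Decompose $f'-f=\sum_\Gamma m_\Gamma\Gamma$ into simple cycles with
$m_\Gamma>0$, where forward arcs have $f'>f$ and backward arcs have $f'<f$. We call
these the \emph{cycles of $C$}. The \emph{changed} bits are $z$ and those of $C$.

\begin{lemma}\label{l:cycles}
The cycles $\Gamma$ of a ring $C$ have the following properties.
\begin{enumerate}
\item[(a)] If $e\notin C$, then $\nw_e=0$ on $\Gamma$. If $\beta$ is changed, then
$\old_\beta=0$ on forward arcs and $\nw_\beta=0$ on backward arcs.
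\item[(b)] There is $\lambda_\Gamma\ge0$ such that, for every changed bit, the total
old weight and the total new weight of the arcs of $\Gamma$ both equal
$\lambda_\Gamma$.
\item[(c)] Every gate of a changed bit lies on some $\Gamma$. If a function $g$ of
the charge is constant on each $\Gamma$, then its mean under $\rho_\beta$ is the
same for all changed bits $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Forward arcs are used by $f'$ and backward arcs by $f$. The weight vector of a bit
that is $0$ at $x'$ vanishes on the former, and that of a bit that is $0$ at $x$
vanishes on the latter. This gives (a).

Both $f+m_\Gamma\Gamma$ and $f'-m_\Gamma\Gamma$ are flows, and their midpoint maps
to $(x+x')/2$. Since $x$ and $x'$ are adjacent, both map into the segment between
$x$ and $x'$. Thus $\pi(f+m_\Gamma\Gamma)=x+m_\Gamma\lambda_\Gamma(x'-x)$ for some
$\lambda_\Gamma\ge0$. For a changed bit this means
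$\nw_\beta\cdot\Gamma=\lambda_\Gamma=-\old_\beta\cdot\Gamma$. With (a), this gives
(b).

A gate $\alpha$ of a changed bit has $f'(\alpha)=0$, so
$f(\alpha)=\sum_{\Gamma\ni\alpha}m_\Gamma$. By (b), the mean of $g$ is
$\sum_\Gamma m_\Gamma\lambda_\Gamma\,g(\Gamma)$, whatever $\beta$ is. \qed
\end{proof}

Restrict the charges of the gates of $z$ to the squares of $R$. This gives at most
$\sigma$ distinct vectors. One of them, $c^*$, is distinguished from all the others
by a set $J$ of at most $\log_2\sigma$ squares. This is the standard halving
argument for witness sets (see \cite{KLRS}): while several vectors remain, take a
coordinate on which they differ and keep those with a least frequent value.

Since $\varepsilon$ is small, some middle column $\xi$ is at distance more than
$60$ from every square of $J$. Take the rings of Definition~\ref{d:rings} for this
column. Let $\Ev$ be the event that a charge agrees with $c^*$ on $J$. Then:
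\begin{itemize}
\item a gate of $z$ that satisfies $\Ev$ has charge $c^*$ on all of $R$;
\item by (R2), (\ref{e:c}) and Lemma~\ref{l:cycles}(a), the indicator $1_\Ev$ is
constant on every cycle of each of these rings.
\end{itemize}

The next lemma is where the number of rings matters.

\begin{lemma}\label{l:neutral}
Let $e\in C_1$ be a horizontal edge in a middle row, and let $N=N_e$. Every gate
$\alpha$ of $x_e$ that satisfies $\Ev$ has $c_\phi(\alpha)=c^*_\phi$ for all squares
$\phi$ of $R$ outside $N$, and has $c_N(\alpha)=c^*_N$.
\end{lemma}

\begin{proof}
Each of $C_1,\ldots,C_d$ changes both $x_e$ and $z$. Let $\phi$ be a square of $R$
outside $N$, and choose $j$ with $\phi\notin F_j$. By (R1), no edge of $C_j$ lies on
$\phi$, so $c_\phi$ is constant on each cycle of $C_j$. The function
$1_\Ev\,(c_\phi-c^*_\phi)^2$ has mean zero under $\rho_z$. By
Lemma~\ref{l:cycles}(c), it has mean zero under $\rho_e$. This proves the first
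claim.

Let $Z=N\cup F_1\cup\cdots\cup F_d$. By (R1) and (\ref{e:c}), the charges $c_Z$ and
$c_{F_i}$ for $i\ne j$ are constant on each cycle of $C_j$. Expand
\[
(c_N-c^*_N)^{d-1}=\bigl((c_Z-c^*_N)-c_{F_1}-\cdots-c_{F_d}\bigr)^{d-1}.
\]
Each monomial has degree $d-1$, so it omits some $c_{F_j}$. By
Lemma~\ref{l:cycles}(c) for $C_j$, its product with $1_\Ev$ has the same mean under
$\rho_e$ as under $\rho_z$. Adding up, $1_\Ev\,(c_N-c^*_N)^{d-1}$ has the same mean
under both distributions, namely zero. If $d=3$, this function is nonnegative. If
$d=2$, there is only one gate. In both cases the function vanishes at every gate of
$x_e$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{t:criterion}}

Take a gate $\alpha^*$ of $z$ that satisfies $\Ev$, and a cycle $\Gamma$ of $C_1$
through it. Then $\lambda_\Gamma>0$, and $\Ev$ holds all along $\Gamma$. Call an arc
of $\Gamma$ a \emph{stop} if it is $\alpha^*$, or a gate of a horizontal edge of
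$C_1$ in a middle row. Removing the stops cuts $\Gamma$ into paths.

For such a path $P$, from $v$ to $v'$, let
$\omega_e=(1-2x_e)\sum_{\alpha\in P}\nw_e(\alpha)$. This is zero for $e\notin C_1$.
Backward arcs, which include the stops, have no new weight. So (\ref{e:c}) gives
\begin{equation}\label{e:curl}
c_\phi(v')-c_\phi(v)=\sum_eA_{\phi e}\,\omega_e .
\end{equation}
By Lemma~\ref{l:cycles}(b), the numbers $\omega_e$ of all the paths add up to
$\lambda_\Gamma(x'_e-x_e)$. By (R3), we can fix a path $P$ for which $\omega$ has a
nonzero sum along the bottom row of $R$.

Each of $v$ and $v'$ is an end of a stop. By Lemma~\ref{l:neutral}, each has charge
$c^*$ on $R$ except possibly on one set $N_e$, and on that set it has the same total
as $c^*$. These two sets meet a bounded number of rows. Hence there are at least
$T/10$ consecutive middle rows that meet neither. Let $B$ be the rectangle of full
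width on these rows. It has more than $3K$ inner rows, and $v$ and $v'$ have the same
charges on it. We prove two incompatible claims.

\smallskip\noindent
\emph{Every row of $B$ has an edge $e$ with $y_e(v')\ne y_e(v)$.}
Each exceptional set lies wholly above or wholly below the row. So $v$ and $v'$ have
the same total charge on the squares of $R$ below the row. Sum (\ref{e:curl}) over
these squares. Interior edges cancel, and $\omega$ vanishes on the left and right
sides of $R$ by (R2). The sum of $\omega$ along our row thus equals its sum along the
bottom row, which is not zero. Hence some edge $e\in C_1$ of the row has positive new
weight on $P$. It has no old weight on $P$: forward arcs have none, and a backward
arc with $\old_e>0$ would be a stop. By (\ref{e:y}), $y_e(v')>y_e(v)$.

\smallskip\noindent
\emph{Some row of $B$ has $y_e(v')=y_e(v)$ on all its edges.}
Let $B'$ be the part of $B$ in columns $0,\ldots,\lfloor T/4\rfloor$. By (R2), it
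contains no edge of $C_1$. So all arcs of $\Gamma$ have $\nw_e=0$ for the edges of
$B'$, and all nodes of $\Gamma$ have the same charges on $B'$. For a node $v''$ of
$P$, call an inner row of $B'$ \emph{disturbed} if it has an edge with
$y_e(v'')\ne y_e(v)$.

We show by induction along $P$ that fewer than $K$ rows are disturbed. At $v$ there
are none. After one more arc there are fewer than $2K$, by (\ref{e:y}) and
Lemma~\ref{l:local}(b). More than $K$ inner rows are then undisturbed, so $(*)$
applies to $B'$, $v$ and $v''$ with $\theta=0$. Thus fewer than $K$ rows are
disturbed after all.

Finally, apply $(*)$ to $B$, $v$ and $v'$. Some inner row is both constant across $B$
and undisturbed in $B'$. Its constant is zero, which proves the second claim. This
contradiction proves Theorem~\ref{t:criterion}. \qed

\subsection{Constructing Rings}\label{s:construct}

All our rings come from one construction. Fix $d\in\{2,3\}$, a solution $x^I$ and a
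middle column $\xi$. We choose a connected subgraph $G$ of $H$ that contains the
patch. The cells of $G$ are those with no edge in $E(H)\setminus E(G)$. We also choose
a \emph{seed}: a connected set $W_\xi$ of vertices of $G$ which, within distance $100$
of $R$, consists of the vertices in or to the right of column $\xi$.

For a set $V$ of vertices, let $\delta(V)$ be the set of edges of $G$ with exactly one
end in $V$. Call $V$ \emph{closed} if the height goes up by $1$ along every edge that
leaves $V$. To \emph{raise} a closed set is to add $2$ to its heights. This respects
the bounds on all edges of $G$, and among these it changes exactly the bits of
$\delta(V)$. We use three operations.
\begin{itemize}
\item $\cl(V)$ adds all vertices reached from $V$ by descending paths. These have
length at most $8$, since heights lie between $-1$ and $7$.
\item $V^+$ adds all vertices that share a cell of $G$ with a vertex of $V$.
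\item $\fl(V)$ adds all components of $G-V$ except the one that contains the left
column of $R$.
\end{itemize}
Put
\[
V_d=\cl(W_\xi),\qquad V_j=\cl(V_{j+1}^+)\ \ (j<d),\qquad U_1=\fl(V_1).
\]
Near $R$, the set $V_1$ extends at most $26$ columns to the left of column $\xi$. In
each use below, the height changes by $\pm1$ on every edge that meets $V_1$, and every
edge of $\delta(V_j)$ lies on two cells of $G$. We assume this here. In particular, the
sets $V_j$ are closed and connected.

Let $e\in\delta(U_1)$ be horizontal and in a middle row. By construction, its end in
$V_1$ is joined to $V_d$ by a path $L$ in $V_1$ that stays within distance $18$ of that
end. For $j\ge2$ put
\[
U_j=\fl(V_j\cup\cl(L)).
\]
Filling only removes boundary edges. So every $U_j$ is closed and connected, has a
connected complement in $G$, and satisfies $W_\xi\subseteq U_j\subseteq U_1$.

\begin{lemma}\label{l:nested}
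Suppose that every $x^I$ lies in $\Sol$, and that for all $I$, $\xi$ and $e$ the sets
$C_j=\delta(U_j)\cup(E(H)\setminus E(G))$ are rings at $x^I$. Then $\Sol$ has $d$ rings.
\end{lemma}

\begin{proof}
One end of $e$ is in $U_j$ and the other is outside $U_1$, so $e\in C_j$. Let $F_j$
consist of the cells outside $N_e$ that have an edge in $\delta(V_j)$. If $i<j$, all
corners of a cell of $F_j$ lie in $V_j^+\subseteq V_i$. Hence the sets $F_j$ are
disjoint. An edge of $\delta(U_j)$ either belongs to $\delta(V_j)$ or is within distance
$27$ of $e$, so both its cells are in $N_e\cup F_j$. An edge outside $G$ lies on no cell
of $G$. This gives (R1). The edges of $\delta(V_j)$ in $R$ are within distance $27$ of
column $\xi$, so those of $C_j$ are within distance $54$. This gives (R2). The bottom
row of $R$ has its right end in $U_1$ and its left end outside, which gives (R3). \qed
\end{proof}

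\section{Generalized \SEQ\ Constraint}

We now add windows to \SEQ. A window is \emph{central} if one of its ends lies between
$n/3$ and $2n/3$. Its \emph{reach} is the least value of $\max(|p|,|q|)$ over integers
$p,q$ such that its length is $p+qk$. The windows of reach $1$ have length $1$, $k-1$,
$k$ or $k+1$. The central ones are edges of $H$ or diagonals of its squares.

\begin{lemma}\label{l:window}
Let $d\in\{2,3\}$. For any central window of reach at least $d$, there are bounds for
which \SEQ\ with this window has $d$ rings. For two central windows that are the
diagonals of one square, there are bounds for which \SEQ\ with both windows has two
rings.
\end{lemma}

\begin{proof}
Centre the patch at an end $b$ of the window with $n/3\le b\le 2n/3$, and let $a$ be the
other end. If $a$ is in the patch, choose coordinates in which $a=(p,q)$ with $p\ge d$.
Let $W^j=[-3T-j,\,j]^2$ for $j=0,1,2$. Then $R\subseteq W^0$, $b\in W^0$ and
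$a\notin W^{d-1}$.

For a vertex $i$ of the patch, let $D(i)$ be its $\ell_1$ distance to the nearest vertex
of $W^0$ of parity $0$. Outside the patch let $D(i)=\infty$. Put
\[
h_0(i)=\min\bigl(D(i),\ 6+\pty(i)\bigr).
\]
In the patch, both terms have the same parity and change by $\pm1$ along every edge, so
their minimum also changes by $\pm1$. Far from $W^0$ we have $h_0=6+\pty$, and on $W^0$
we have $h_0=\pty$. So $h_0$ is a base. On $W^j$ we have $D\le2j+1\le5$, and a step out
of $W^j$ increases $D$ by $1$. Hence each $W^j$ is closed for every $x^I$.

Let $\gamma=h_0(b)-h_0(a)$. Choose the bounds of the window so that it requires
$h(b)-h(a)\in\{\gamma,\gamma+2\}$, and let $z=(h(b)-h(a)-\gamma)/2$. Every $x^I$ is a
solution with $z=0$.

Apply the construction with $G=H$, and with the part of $W^0$ in or to the right of
column $\xi$ as the seed. Since the sets $W^j$ are closed, $V_1\subseteq W^{d-1}$. The
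complement of $W^{d-1}$ is connected, and moving left from $R$ reaches it without
meeting $V_1$. So $U_1\subseteq W^{d-1}$ as well. Each $U_j$ therefore contains $b$ and
not $a$, and raising it gives a solution $x'$ with $z=1$.

Consider any solution that agrees with $x^I$ outside $\delta(U_j)$. Its height differs
from that of $x^I$ by one constant on $U_j$ and by another on the complement, as both are
connected. It thus lies on the line through $x^I$ and $x'$. Fixing bits defines a face of
$\conv(\Sol)$, so $x^I$ and $x'$ are adjacent. Lemma~\ref{l:nested} now applies.

For two diagonals, choose coordinates in which the first joins $b$ to $a=(1,1)$, and use
the same base, bounds and bit $z$. Fix the sum of the second, which joins $(1,0)$ and
$(0,1)$, at its value in the base. The square splits into two cells, so $a$ shares no cell
with a vertex of $W^0$. The set $W^1\setminus\{a\}$ is closed, because $h_0(a)=2$ and
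$h_0(1,0)=h_0(0,1)=1$. With $d=2$ we obtain $U_2\subseteq W^0$ and
$U_1\subseteq W^1\setminus\{a\}$. The set $U_1$ contains both ends of the second diagonal,
and $U_2$ contains neither. Raising either set therefore gives a solution with $z=1$, and
we conclude as before. \qed
\end{proof}

\begin{theorem}\label{t:one}
Let $u=l+1$ and let $t=\min(l,k-u,n/k)$ be sufficiently large. Add one central window to
$\SEQ(l,u,k,[X_1,\ldots,X_n])$.
\begin{enumerate}
\item If its reach is $1$, then for all its bounds there is an integral encoding of size
$O(n)$.
\item If its reach is $2$, then for all its bounds there is an encoding of size $O(n)$. For
some bounds, every integral encoding has size $2^{\Omega(t)}$.
\item If its reach is at least $3$, then for some bounds every encoding has size
$2^{\Omega(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{l:window} and Theorem~\ref{t:criterion}. For the
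upper bounds we use Proposition~\ref{p:upper}. With reach $1$, the window graph is planar.
With reach $2$, some vertex $i$ shares a square with each end of the window. Draw the new
edge through these squares and close to $i$, so that it crosses only some consecutive
edges at $i$. Replace these crossings by a single crosscap. This reverses the order of the
crossed edges, which does no harm since they all end at $i$. The graph is now embedded in
the projective plane. \qed
\end{proof}

Taking $a=b-2$ or $a=b-3$ in Lemma~\ref{l:window} gives $\gamma=-2$ or $\gamma=-3$. The
extra constraint is then $X_{b-1}+X_b\le1$ or $X_{b-2}+X_{b-1}+X_b\le1$. These are the
examples of the introduction. An automaton that remembers the last $k$ values, as in
\cite{Hoeve06}, and the sum of the extra window gives an integral encoding of size
$2^kn^{O(1)}$. The lower bounds are therefore tight, up to the constant in the exponent,
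when $k=2l+1=\Theta(\sqrt n)$.

With several windows, planarity is the exact condition for integral encodings.

\begin{theorem}\label{t:many}
Let $u=l+1$ and let $t$ be sufficiently large. Add any set of central windows to \SEQ,
giving $m$ windows in all. If the window graph is planar, then for all bounds on the added
windows there is an integral encoding of size $n+m$. Otherwise, for some bounds on the
added windows, every integral encoding has size $2^{\Omega(t)}$.
\end{theorem}

\begin{proof}
The first part is Proposition~\ref{p:upper}. If all added windows have reach $1$ and no
square receives both its diagonals, the graph is planar. So a nonplanar graph contains one
of the configurations of Lemma~\ref{l:window}. Give all other added windows vacuous bounds,
and apply Theorem~\ref{t:criterion}. \qed
\end{proof}

We can now show that Proposition~\ref{p:upper} extends to no other surface.

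\begin{theorem}\label{t:surface}
Let $\Sigma$ be a connected closed surface. Consider the \GEN\ constraints with $n$
variables and $m$ windows whose window graph embeds in $\Sigma$.
\begin{enumerate}
\item If $\Sigma$ is the sphere, all have integral encodings of size $O(n+m)$.
\item If $\Sigma$ is the projective plane, all have encodings of size $O(n+m)$. Some, with
$m\le n$, need size $2^{\Omega(\sqrt n)}$ in every integral encoding.
\item For every other $\Sigma$, some, with $m\le n$, need size $2^{\Omega(\sqrt n)}$ in every
encoding.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{p:upper}. Take $l=\lfloor\sqrt n/2\rfloor$ and
$k=2l+1$, so that $t=\Theta(\sqrt n)$. A central window of length $2$ has reach $2$, and we
saw that the resulting graph embeds in the projective plane. A central window of length $3$
has reach $3$. A planar graph with one more edge embeds in both the torus and the Klein
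bottle, by routing that edge over a handle or a twisted handle. It thus embeds in every
closed surface except possibly the sphere and the projective plane. Now apply
Theorem~\ref{t:one}. \qed
\end{proof}

This has a consequence in algebraic complexity. Grochow \cite[Lemma~3.1]{Grochow} showed
that if a polynomial is obtained from the permanent of order $s$ by substituting variables
and nonnegative constants, then its Newton polytope is an affine image of a face of the
Birkhoff polytope of order $s$. Such a face is a flow polytope with at most $s^2$ arcs. For
the hard constraints in part~3, the polynomial $\sum_{X\in\Sol}\prod_iY_i^{X_i}$ therefore
needs $s=2^{\Omega(\sqrt n)}$, although its Newton polytope has only $O(n)$ facets.

\section{Cardinality and Cyclic \SEQ\ Constraints}

In car sequencing, the total demand for each option is known, so \SEQ\ comes with a
cardinality constraint. In rostering, a schedule may repeat, which leads to the
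\emph{cyclic} \SEQ\ constraint \cite{NW07}. This bounds all $n$ windows of length $k$, with
indices taken modulo $n$. Both variants can be hard to encode.

\begin{theorem}\label{t:cyclic}
Let $u=l+1$ and $k=2l+1$, and let $\min(k,n/k)$ be sufficiently large. Every flow encoding of
either of the following constraints has size $2^{\Omega(\min(k,n/k))}$:
\begin{enumerate}
\item \SEQ\ together with $X_1+\cdots+X_n=n/2$, where $n$ is even;
\item cyclic \SEQ, where $n$ is a multiple of $2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $t=\Theta(\min(k,n/k))$ and all $\mu_i$ are $1$. By Theorem~\ref{t:criterion}, it suffices
to check the hypothesis of Lemma~\ref{l:nested} with $d=3$.

1. The extra constraint says that $h(n)=h(0)$. Take $h_0(i)=i\bmod2$, $z=X_1$, $b=n/2$ and
$G=H-\{0\}$. Every $x^I$ is a solution. Transpose the coordinates, so that a column of $R$
consists of vertices $b+p+qk$ with $q$ fixed. If column $\xi$ has this value of $q$, let the
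seed be $\{i: i\ge b+qk-l\}$.

Each $U_j$ contains $n$. It avoids the neighbours $1$ and $k$ of vertex $0$, since the path
$1,2,\ldots$ reaches the left column of $R$ without meeting $V_1$. Vertex $0$ is lower than both
its neighbours. So raising $U_j\cup\{0\}$ gives a solution, and it changes exactly the bits of
$C_j$, including $z$.

Take any solution that agrees with $x^I$ outside $C_j$. The difference of their heights is
constant on $U_j$ and on $G-U_j$, and it is the same at $0$ as at $n$. Such solutions lie on a
line, so $C_j$ is a ring.

2. Take the vertices of $H$ modulo $n$, and call a residue class modulo $k$ a \emph{lane}. Let
$h_0(i)=2$ if $2k$ divides $i$, and $h_0(i)=i\bmod2$ otherwise. Put $b$ in lane $l$, with the
columns of $R$ along lanes. Then $h_0$ is a base and every $x^I$ is a solution. The height goes
up along every edge from lane $k-1$ to lane $0$. Delete these edges to obtain $G$, and let $z$ be
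the bit of one of them. The seed consists of all lanes from that of column $\xi$ up to lane
$k-1$.

Each $U_j$ contains lane $k-1$ and avoids lane $0$. So raising $U_j$ also respects the deleted
edges. It gives a solution, and it changes exactly the bits of $C_j$, including $z$.

Take any solution that agrees with $x^I$ outside $C_j$. Extend both periodically to $\mathbb Z$,
and consider the difference of their prefix sums. It is equal at the two ends of any lift of an
edge outside $C_j$. The lift of $U_j$ is connected by such edges, because $U_j$ is connected and
contains a whole lane. The same holds for its complement. The difference is thus constant on
each of the two lifts. Such solutions lie on a line, so $C_j$ is a ring. \qed
\end{proof}

An automaton that also remembers the running total, or the first $k$ values, encodes these
constraints in size $2^{O(k)}n^{O(1)}$. The bounds are again tight, up to the constant in the
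exponent, for $k=\Theta(\sqrt n)$.

\section{Conclusion}

We have shown that the linear size flow encoding of \SEQ\ rests on the planarity of its window
graph. A single extra window, a cardinality constraint or a cyclic schedule can raise the size
of the smallest encoding to $2^{\Theta(\sqrt n)}$. Among closed surfaces, only the sphere always
admits integral encodings of polynomial size, and only the sphere and the projective plane always
admit fractional ones.

These results concern networks whose flows map affinely to solutions. They do not cover
encodings that add a budget on the cost of the flow, or the dual networks of \cite{MNQW} in which
domains appear as costs. Indeed, the dual networks have linear size for every \GEN\ constraint.
Our bounds show that they cannot in general be replaced by flow encodings of polynomial size. We
leave open the classification of extra windows when $u-l\ge2$, or when neither end of the window
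is central.

\begin{thebibliography}{99}

\bibitem{Beijeren} van Beijeren, H.: Exactly solvable model for the roughening transition of a
crystal surface. Phys. Rev. Lett. 38 (1977)

\bibitem{BC94} Beldiceanu, N., Contejean, E.: Introducing global constraints in CHIP. Math.
Comput. Modelling 20(12) (1994)

\bibitem{BKNW} Bessiere, C., Katsirelos, G., Narodytska, N., Walsh, T.: Circuit complexity and
decompositions of global constraints. In: IJCAI (2009)

\bibitem{Bixby80} Bixby, R.E., Cunningham, W.H.: Converting linear programs to network problems.
Math. Oper. Res. 5 (1980)

\bibitem{Brand07} Brand, S., Narodytska, N., Quimper, C.-G., Stuckey, P., Walsh, T.: Encodings of
the Sequence constraint. In: CP (2007)

\bibitem{Dalmau} Dalmau, V.: Conjunctions of Among constraints. In: CP (2017). arXiv:1706.05059

\bibitem{FMPTW} Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower
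bounds for polytopes in combinatorial optimization. J. ACM 62 (2015)

\bibitem{FP} Fiorini, S., Pashkovich, K.: Uncapacitated flow-based extended formulations. Math.
Program. 153 (2015). arXiv:1306.3119

\bibitem{Grochow} Grochow, J.A.: Monotone projection lower bounds from extended formulation lower
bounds. Theory of Computing 13 (2017). arXiv:1510.08417

\bibitem{Hoeve06} van Hoeve, W.-J., Pesant, G., Rousseau, L.-M., Sabharwal, A.: Revisiting the
sequence constraint. In: CP (2006)

\bibitem{KLRS} Kushilevitz, E., Linial, N., Rabinovich, Y., Saks, M.: Witness sets for families of
binary vectors. J. Combin. Theory Ser. A 73 (1996)

\bibitem{MNQW} Maher, M., Narodytska, N., Quimper, C.-G., Walsh, T.: Flow-based propagators for the
SEQUENCE and related global constraints. In: CP (2008). arXiv:0909.4452

\bibitem{NW07} Narodytska, N., Walsh, T.: The cyclic SEQUENCE constraint. In: ICAPS Doctoral
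Consortium (2007)

\bibitem{Negami} Negami, S.: The spherical genus and virtually planar graphs. Discrete Math. 70
(1988)

\bibitem{Regin94} R\'egin, J.-C.: A filtering algorithm for constraints of difference in CSPs. In:
AAAI (1994)

\bibitem{Regin96} R\'egin, J.-C.: Generalized arc consistency for global cardinality constraint. In:
AAAI (1996)

\bibitem{Rothvoss} Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM
64 (2017)

\bibitem{Whitney} Whitney, H.: Non-separable and planar graphs. Trans. Amer. Math. Soc. 34 (1932)

\end{thebibliography}

\end{document}
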